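# Hardness of Partition into Cliques and Minimum Sum Coloring on Extensions of Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moukrim, Sghiouer, Lucet and Li bound the Minimum Sum Coloring Problem (MSCP) from below by means of a second problem, Partition into Cliques for MSCP (PCMSCP), which they prove NP-hard. PCMSCP has the same optimal solutions as Cluster Deletion. We determine the complexity of PCMSCP and MSCP on every class generated by disjoint unions and joins from single vertices and a fixed finite family of graphs. PCMSCP is polynomial if each graph of the family has a partition into cliques whose size sequence dominates those of all others, and it is NP-complete otherwise. The same criterion, applied to colorings, governs MSCP. Consequently both problems are NP-complete on $P_4$-sparse graphs, and on permutation graphs of clique-width at most 3 and modular-width at most 4. We also prove that PCMSCP is NP-complete on distance-hereditary graphs but polynomial on cographs with pendant vertices attached, which answers two questions of Konstantinidis and Papadopoulos.

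*Keywords:* Minimum Sum Coloring, Partition into Cliques, Cluster Deletion, Dominance order, NP-completeness.

## 1. Introduction

The Minimum Sum Coloring Problem (MSCP) asks for a proper coloring of a graph by positive integers with the smallest total. A clique of size $k$ contributes at least $k(k+1)/2$, so every partition into cliques gives a lower bound. Moukrim, Sghiouer, Lucet and Li [16] named the search for the best such bound Partition into Cliques for MSCP (PCMSCP), and proved it NP-hard. The bound equals the number of vertices plus the number of edges inside the cliques. PCMSCP is therefore equivalent to Cluster Deletion, where the number of edges between the cliques is minimized.

On the algorithmic side, both problems are polynomial on cographs, the graphs built from single vertices by disjoint unions and joins [8, 12]. This has been extended to $P_4$-reducible graphs and to part of the class of $P_4$-sparse graphs [2, 4, 17]. To our knowledge, the complexity of both problems on the whole class of $P_4$-sparse graphs has remained open. Konstantinidis and Papadopoulos [14] solved Cluster Deletion on interval graphs. They asked about permutation graphs, distance-hereditary graphs, and cographs with pendant vertices attached.

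On the hardness side, PCMSCP is NP-complete on graphs of maximum degree four [13] and on chordal graphs [3]. Two recent results are the closest to ours. Galesi, Huynh, Patey and Ranjbar [7] proved PCMSCP NP-complete on permutation graphs. Dallard, Paulusma and van Leeuwen [6] proved MSCP NP-complete on distance-hereditary graphs. Applying the reduction of [7] to the instances of [6] already gives hardness of PCMSCP on a class of bounded clique-width. That reduction complements its input, however, and does not preserve distance-hereditary graphs.

Our aim is to identify exactly when the method used on cographs breaks down. That method relies on one solution whose size sequence dominates all the others. We show that any single graph without such a solution generates an NP-complete problem under unions and joins. For finite families of generators this gives a dichotomy, for PCMSCP and for MSCP (Theorem 1). It settles the case of $P_4$-sparse graphs, and it sharpens the theorem of [7] to clique-width 3 and modular-width 4. Neither value can be lowered unless P = NP. We then answer the other two questions quoted from [14] (Theorem 2 and Proposition 3).

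Section 2 puts the two problems in a common form. Section 3 contains the dichotomy, Section 4 treats distance-hereditary graphs, and Section 5 concludes. The reductions are given in full in the Appendix.

## 2. Minimum Sum Coloring and Partition into Cliques

Graphs are finite and simple, and $n$ is the number of vertices of the input graph. We write $G_1\sqcup G_2$ for the disjoint union, and $G_1\vee G_2$ for the join, which adds all edges between the two graphs.

An integer partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ is padded with zeros, and its indices are called *rows*. Its conjugate is given by $\lambda^*_j=|\{i:\lambda_i\ge j\}|$. The sum $\lambda+\mu$ is taken row by row, while $\lambda\cup\mu$ merges the two lists of parts. Thus $(\lambda\cup\mu)^*=\lambda^*+\mu^*$. We put $\|\lambda\|^2=\sum_i\lambda_i^2$ and denote the $t$-th unit vector by $e_t$.

For partitions of the same integer, $\lambda$ *dominates* $\mu$, written $\lambda\unrhd\mu$, if $\lambda_1+\dots+\lambda_i\ge\mu_1+\dots+\mu_i$ for all $i$. By convexity this implies $\|\lambda\|^2\ge\|\mu\|^2$. Conjugation reverses dominance [15, Chapter I]. Hence, for every partition $\nu$,

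$$\lambda\unrhd\mu\iff\lambda+\nu\unrhd\mu+\nu\iff\lambda\cup\nu\unrhd\mu\cup\nu. \tag{1}$$

The *shape* of a partition of a vertex set is the nonincreasing list of its part sizes.

**Definition 1.** *A partition of $G$ into cliques is* dominant *if its shape dominates the shape of every partition of $G$ into cliques. A* dominant coloring *is defined in the same way, with independent sets in place of cliques.*

For chains in a poset, this is the notion of complete saturation arising from [11]. Dominance was applied to the present problems in [2, 4].

Two graphs on six vertices will serve as examples. The *net* is a triangle with a pendant vertex at each corner. It has partitions into cliques of shapes $(3,1,1,1)$ and $(2,2,2)$. A dominant partition would have to use the triangle, and so would have the first shape, which does not dominate the second.

The graph $W$ is obtained from the path $P_4$ by replacing each inner vertex by a clique of size two. It has the shapes $(4,1,1)$ and $(3,3)$, and its only 4-clique leaves two nonadjacent vertices. Thus neither the net nor $W$ has a dominant partition into cliques, and their complements have no dominant coloring.

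A partition into cliques of shape $\lambda$ has value $(n+\|\lambda\|^2)/2$ for PCMSCP. A coloring of shape $x$, with larger classes receiving smaller colors, has sum

$$\sum_i i\,x_i=\sum_j\frac{x_j^*(x_j^*+1)}2=\frac{n+\|x^*\|^2}{2}.$$

We can therefore treat the two problems together by means of a sign $\sigma$.

- For PCMSCP, let $\sigma=1$. A *profile* of $G$ is the shape of a partition into cliques, and $\lambda\succeq\mu$ means $\lambda\unrhd\mu$.
- For MSCP, let $\sigma=-1$. A *profile* of $G$ is the conjugate of the shape of a coloring, and $\lambda\succeq\mu$ means $\mu\unrhd\lambda$.

Each problem amounts to computing $\mathrm{opt}(G)$, the maximum of $\sigma\|\lambda\|^2$ over all profiles $\lambda$ of $G$.

A set $\Lambda$ of profiles is *sufficient* if for every profile $\mu$ some $\lambda\in\Lambda$ satisfies $\lambda\succeq\mu$. The optimum is attained in every sufficient set. A profile $\lambda$ is *best* if $\{\lambda\}$ is sufficient. Best profiles correspond to dominant partitions into cliques when $\sigma=1$, and to dominant colorings when $\sigma=-1$.

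The following composition rule is known (see [2, 4, 7]).

**Property 1.** *Let $\Lambda_1,\Lambda_2$ be sufficient for $G_1,G_2$. As $\lambda$ ranges over $\Lambda_1$ and $\mu$ over $\Lambda_2$, the partitions $\lambda\cup\mu$ form a sufficient set for $G_1\sqcup G_2$, and the partitions $\lambda+\mu$ form a sufficient set for $G_1\vee G_2$.*

*Proof.* By (1), we may assume that $\Lambda_i$ contains all profiles of $G_i$. Let $\sigma=1$. The case of a union is immediate. In a join, uniting the $i$-th largest cliques of the two sides, for each $i$, realizes $\lambda+\mu$. Conversely, a partition of the join into cliques induces shapes $\lambda$ and $\mu$ on the two sides. Its $k$ largest cliques contain at most $\sum_{i\le k}(\lambda_i+\mu_i)$ vertices.

For $\sigma=-1$, apply this to the complementary graphs and conjugate. ∎

**Property 2.** *The union, or the join, of $G_1$ and $G_2$ has a best profile if and only if both $G_1$ and $G_2$ have one.*

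*Proof.* One direction follows from Property 1. For the other, a best profile belongs to every sufficient set, so it has the form $\lambda\cup\mu$ or $\lambda+\mu$. Compare it with the profiles obtained by varying $\lambda$ alone. By (1), $\lambda$ is best for $G_1$. The same argument applies to $\mu$. ∎

Let $C(\lambda)$ be the disjoint union of complete graphs of orders $\lambda_1,\lambda_2,\dots$. By Property 1, it has the best profile $\lambda$ for either sign.

## 3. Classes Generated by Unions and Joins

For a family $\mathcal F$ of graphs, let $\mathcal G(\mathcal F)$ be the smallest class that contains $K_1$ and $\mathcal F$ and is closed under $\sqcup$ and $\vee$. The cographs form the class $\mathcal G(\emptyset)$.

### 3.1. Graphs without a best profile

Fix $\sigma$, and fix a graph $F$ on $f$ vertices with no best profile. We turn $F$ into a gadget with two states.

Put $m=f^2$, and number the pairs $(i,k)\in\{1,\dots,f\}^2$ by $j=f(f-i)+k$. Encode a profile $\lambda$ of $F$ by the vector $z(\lambda)\in\{0,1\}^m$ with $z_j(\lambda)=1$ exactly when $\lambda_i\ge k$. Let $Z$ be the set of these vectors. Each has exactly $f$ ones.

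**Proposition 1.** *There are integers $\psi_1<\dots<\psi_m$ such that $\sigma\langle\psi,z\rangle$ has exactly two maximizers $z^0,z^1$ in $Z$. Moreover, each of the sets*

$$J_s=\{j: z^s_j=1,\ z^{1-s}_j=0\},\qquad s\in\{0,1\},$$

*has at least two elements.*

*Proof.* Let $\Omega\subset\mathbb R^m$ be the open convex cone of strictly increasing vectors. Consider the finitely many hyperplanes $(z-z')^\perp$ with $z\ne z'$ in $Z$. At a point of $\Omega$ outside these hyperplanes, the maximizer is unique.

Suppose that it is the same vector $z(\lambda)$ at all such points. By continuity, $z(\lambda)$ is then a maximizer for every nondecreasing $\psi$. When $\psi$ is the indicator vector of $\{j:j>f(f-i)\}$, we have $\langle\psi,z(\mu)\rangle=\mu_1+\dots+\mu_i$. So $\lambda$ is a best profile, a contradiction.

Hence two points of $\Omega$ have different unique maximizers. The intersection of two distinct hyperplanes has codimension two, so after a small perturbation the segment between the two points avoids all such intersections. A unique maximizer is locally constant, so some point $\psi$ of the segment has several maximizers. Since $\psi$ lies on only one of the hyperplanes, all differences between these maximizers are parallel. A line contains at most two points of $\{0,1\}^m$, so there are exactly two maximizers.

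The required properties of $\psi$ form a homogeneous system of one linear equation and finitely many strict linear inequalities, with integer coefficients. It has a real solution, and therefore an integer one.

Finally, $J_0$ and $J_1$ are disjoint, nonempty and of equal size, and $\sum_{j\in J_0}\psi_j=\sum_{j\in J_1}\psi_j$. As the $\psi_j$ are distinct, these sets are not singletons. ∎

The next construction moves the coordinates of $z$ to prescribed rows.

**Proposition 2.** *Let $r_1>\dots>r_m\ge1$ be integers, and put $a_t=|\{j:r_j>t\}|$ for $t\ge1$. In time polynomial in $r_1$ one can construct a graph $F[r]\in\mathcal G(\{F\})$ for which*

$$\Big\{a+\sum_{j=1}^m z_je_{r_j}: z\in Z\Big\}$$

*is a sufficient set of profiles.*

*Proof.* Let $\xi_i=f(f-i)$ for $1\le i\le f$. For $j=f(f-i)+k$ we have $\xi^*_j=i-1$. Let $\lambda$ be a profile of $F$. In $\lambda+\xi$, the parts before row $i$ are at least $j$, and those after row $i$ are less than $j$. The part in row $i$ is at least $j$ exactly when $\lambda_i\ge k$. No part exceeds $m$. Hence

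$$(\lambda+\xi)^*=\xi^*+z(\lambda).$$

Put $h_j=r_j-1-\xi^*_j$ for $1\le j\le m$. Consecutive entries of $\xi^*$ differ by at most one, and $\xi_m^*=0$, so $h$ is a partition. Define

$$F[r]=\big(F\vee C(\xi)\big)\sqcup C(h^*).$$

By Property 1, the partitions $(\lambda+\xi)\cup h^*$ form a sufficient set. The conjugate of such a partition has entries $r_j-1+z_j(\lambda)$. Its part in row $t$ is therefore $a_t+\sum_{j:r_j=t}z_j(\lambda)$. ∎

### 3.2. The dichotomy

**Theorem 1.** *Let $\mathcal F$ be a fixed family of graphs.*

*(i) If some member of $\mathcal F$ has no dominant partition into cliques, then PCMSCP is NP-complete on $\mathcal G(\mathcal F)$.*

*(ii) If $\mathcal F$ is finite and every member has a dominant partition into cliques, then PCMSCP is polynomial on $\mathcal G(\mathcal F)$.*

*Both statements also hold for MSCP, with dominant colorings in place of dominant partitions into cliques.*

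Part (i) is proved in the Appendix by joining many graphs $F[r]$ to one graph $C(b)$. The graph $C(b)$ puts linear weights on the rows, a device also used in [7]. By Proposition 1, these weights leave each gadget exactly two competitive states. The quadratic objective then couples the gadgets that share a row.

*Proof of (ii).* Every $G\in\mathcal G(\mathcal F)$ has a best profile, by Property 2. Split $G$ recursively as a union or a join until every piece is connected and has a connected complement. Such a piece lies within one copy of a generator, so it has bounded size. By Property 2 it has a best profile, which exhaustive search finds. Property 1 assembles an optimal solution for $G$. ∎

A graph is *$P_4$-sparse* if any five vertices contain at most one induced $P_4$.

**Corollary 1.** *PCMSCP and MSCP are NP-complete on $P_4$-sparse graphs.*

*Proof.* The net has three induced $P_4$'s, and any two of them cover all six vertices. So the net and its complement are $P_4$-sparse. An induced $P_4$ in a union or a join lies on one side, so both operations preserve $P_4$-sparseness. Apply Theorem 1(i) to the net for PCMSCP, and to its complement for MSCP. ∎

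*Substitution* replaces a vertex by a graph, all of whose vertices inherit its neighbors. A graph has *modular-width* at most $k$ if it arises by repeated substitution from graphs with at most $k$ vertices.

**Corollary 2.** *Let $\mathcal C$ be a class closed under induced subgraphs and substitution. PCMSCP and MSCP are polynomial on $\mathcal C$ if $P_4\notin\mathcal C$, and NP-complete otherwise. In particular, both are NP-complete on permutation graphs of clique-width at most 3 and modular-width at most 4.*

*Proof.* Graphs with no induced $P_4$ are cographs, which gives the first case. If $P_4\in\mathcal C$, then $\mathcal C$ contains $K_1$, $K_2$ and $\overline{K_2}$. It is therefore closed under joins and unions, and it contains $W$ and $\overline W$. Theorem 1(i) applies.

Each of the three properties in the last sentence of the corollary holds for $P_4$ and is preserved by induced subgraphs and substitution (see [5, 10]). ∎

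Graphs of clique-width at most 2, or of modular-width at most 3, are cographs. Both numerical bounds are thus optimal unless P = NP.

## 4. Distance-Hereditary Graphs

A connected graph is *distance-hereditary* if all its induced paths are shortest paths. This class contains the connected cographs. It is closed under adding a pendant vertex, and under adding a *true twin*, that is, a vertex with the same closed neighborhood as an existing one [1].

It is not closed under joins, so Theorem 1 does not apply directly. We use a different gadget, in which a triangle may leave a cograph to join a clique attached to it.

**Theorem 2.** *PCMSCP is NP-complete on distance-hereditary graphs. This holds even for graphs obtained from a connected cograph by first attaching pendant vertices to its vertices and then adding true twins.*

The proof is in the Appendix. Without the twins, the problem becomes easy.

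**Proposition 3.** *PCMSCP is polynomial on graphs obtained from a cograph $H$ by attaching pendant vertices to vertices of $H$.*

*Proof.* A suitable $H$ is found by deleting the vertices of degree one, keeping one end of each isolated edge. Let $M\subseteq V(H)$ be the set of vertices carrying a pendant vertex. For $X\subseteq V(H)$, let $\lambda(X)$ be the best profile of $H[X]$. Put $E(\lambda)=\sum_i\binom{\lambda_i}2$. We must maximize

$$E(\lambda(V(H)\setminus S))+|S|\qquad\text{over } S\subseteq M.$$

Fix a maximizer $S$ of minimum size. Fix also a binary tree that builds $H$ by unions and joins, and identify its nodes with their vertex sets. For a node $U$ and a nonempty set $T\subseteq S\cap U$, we claim that

$$E\big(\lambda((U\setminus S)\cup T)\big)-E\big(\lambda(U\setminus S)\big)<|T|. \tag{2}$$

At the root this follows from the choice of $S$. Both $+$ and $\cup$ are monotone row by row, so no row of $\lambda(X)$ decreases when $X$ grows. Furthermore,

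$$E(\lambda\cup\mu)=E(\lambda)+E(\mu),\qquad E(\lambda+\mu)=E(\lambda)+E(\mu)+\langle\lambda,\mu\rangle.$$

So the left side of (2) does not decrease from a node to its parent, and (2) holds everywhere. In particular, $H[S]$ has no triangle.

We next prove by induction that every node satisfies

$$\lambda(U)=\lambda(U\setminus S)\cup\lambda(U\cap S). \tag{3}$$

Leaves and union nodes are immediate. At a join node with children $A$ and $B$, put $\mu=\lambda(A\setminus S)$, $\nu=\lambda(A\cap S)$, $\mu'=\lambda(B\setminus S)$ and $\nu'=\lambda(B\cap S)$. We need

$$(\mu\cup\nu)+(\mu'\cup\nu')=(\mu+\mu')\cup(\nu+\nu').$$

Suppose that $\mu'_t>0$ and $\mu_t<\nu_1$ for some $t$. Take a clique $T\subseteq A\cap S$ of size $\nu_1$. In the partition realizing $\mu+\mu'$, replace the $A$-part of the $t$-th clique by $T$, and keep the displaced vertices as a separate clique. This gains at least $\binom{\nu_1}2+1\ge\nu_1$ edges, contrary to (2). So $\mu_t\ge\nu_1$ whenever $\mu'_t>0$. Symmetrically, $\mu'_t\ge\nu'_1$ whenever $\mu_t>0$.

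If $\nu'$ is empty, merging $\nu$ into $\mu$ changes no row in which $\mu'$ is positive, and the identity follows. The case of empty $\nu$ is symmetric. If both are nonempty, then $\mu$ and $\mu'$ have equally many parts and both merges are concatenations, so the identity follows again.

By (3), $\lambda(U\setminus S)$ is obtained from $\lambda(U)$ by deleting parts equal to 1 or 2. This leaves $O(n^2)$ candidates at each node. We compute lists from the leaves upwards. A leaf $v$ receives $(1)$, and also the empty partition if $v\in M$. An inner node combines the lists of its children by $\cup$ or $+$ and retains only candidates.

Each retained partition equals $\lambda(U\setminus S')$ for some $S'\subseteq M$, and $\lambda(U\setminus S)$ is always retained. The required maximum is therefore the largest value of $E(\mu)+|V(H)|-\sum_i\mu_i$ over the list at the root. ∎

## 5. Conclusion

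On classes generated by unions and joins from finitely many graphs, the complexity of PCMSCP and of MSCP is decided by a finite test: whether every generator has a dominant solution. One generator on six vertices already suffices for NP-completeness. PCMSCP is also NP-complete on distance-hereditary graphs, although it is polynomial on cographs with pendant vertices attached. All statements about PCMSCP apply equally to Cluster Deletion. We have not classified infinite families in which every generator has a dominant solution.

## 6. Appendix

The reductions involve the following decision problems, all of which belong to NP.

- **PCMSCP, respectively MSCP.**
  Instance: a graph $G$ and an integer $K$.
  Question: is $\mathrm{opt}(G)\ge K$, for $\sigma=1$, respectively $\sigma=-1$?

- **Restricted Max-2-SAT.**
  Instance: an integer $k$ and a set $\Phi$ of clauses, each consisting of two literals on distinct variables. No two clauses use the same pair of variables, and each literal occurs at most twice.
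  Question: is $\mathrm{sat}(\Phi)$, the maximum number of simultaneously satisfiable clauses, at least $k$?

Restricted Max-2-SAT is NP-hard by a reduction from Vertex Cover on graphs of maximum degree three, which is NP-complete [9]. For each vertex, take five new variables $x,x',s,t,u$ and the clauses

$$(\bar x\vee s),\quad(\bar x'\vee s),\quad(\bar s\vee t),\quad(\bar t\vee u),\quad(\bar u\vee\bar s).$$

Assign each edge at this vertex to $x$ or to $x'$, with at most two edges for each. For every edge, add the disjunction of the two variables to which it is assigned. All the restrictions hold.

If $x$ or $x'$ is true, at least one of the five clauses fails. Setting all five variables true violates exactly one of them, and setting all five false violates none. A vertex cover of size $\tau$ thus gives an assignment violating $\tau$ clauses.

Conversely, given an assignment, take the vertices with $x$ or $x'$ true, and one end of each edge whose clause fails. This is a vertex cover no larger than the number of violated clauses.

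Below, $\Phi$ is a restricted instance with $N$ variables and $c\le2N$ clauses. There is one *gadget* $g$ for each variable and one for each clause.

### 6.1. Proof of Theorem 1(i)

Let $F\in\mathcal F$ have no best profile, and keep the notation of Section 3.1. All constants may depend on $F$. The vector $z^s$ represents the truth value $s$.

To each occurrence $o$ of a variable assign an index $j(o)\in J_0\cup J_1$, using different indices for different occurrences of the same variable. We require the following.

- If $\sigma=1$, then $z^s_{j(o)}=1$ exactly when the value $s$ makes the literal true.
- If $\sigma=-1$, then $z^s_{j(o)}=1$ exactly when the value $s$ makes the literal false.

This is possible because $|J_0|,|J_1|\ge2$. Fix also indices $\alpha<\beta$, one in $J_0$ and the other in $J_1$.

**Step 1: choosing levels.** We construct positive integers $y(g,j)=O(N)$, for $1\le j\le m$, with three properties.

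(a) $y(g,j)=A_g+B_g\psi_j$ for some rationals $A_g$ and $B_g>0$.

(b) If the clause $g$ consists of occurrences $o,o'$ of the variables $v,v'$, then
$$\{y(g,\alpha),y(g,\beta)\}=\{y(v,j(o)),\,y(v',j(o'))\}.$$

(c) Apart from the equalities in (b), all levels are distinct.

For a variable $v$, put $y(v,j)=A_v+\psi_j$. Given two distinct levels $p,p'$ on the right of (b), there is a unique increasing affine map sending $\{\psi_\alpha,\psi_\beta\}$ onto $\{p,p'\}$. It defines the levels of the clause. The levels other than $p,p'$ have the form $\theta p+(1-\theta)p'$, where $\theta$ belongs to

$$\Theta=\Big\{\frac{\psi_j-\psi_\alpha}{\psi_\beta-\psi_\alpha},\ \frac{\psi_\beta-\psi_j}{\psi_\beta-\psi_\alpha}\ :\ j\ne\alpha,\beta\Big\}.$$

This fixed finite set is invariant under $\theta\mapsto1-\theta$ and contains neither 0 nor 1. Let $\Delta=\psi_m-\psi_1$, and fix an integer $D$ such that $|1-\theta|(D-\Delta)>|\theta|\Delta$ for all $\theta\in\Theta$.

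Choose the $A_v$ one at a time, as distinct positive multiples of $D$. We keep the following numbers pairwise distinct: the levels of the variables already placed, and the numbers $\theta p+(1-\theta)p'$, for all $\theta\in\Theta$ and all clauses with both variables placed.

Placing $v$ creates at most $m+4|\Theta|$ new numbers. Write $p$ for the level belonging to $v$ in each clause concerned. Every new number is then an affine function of $A_v$ with nonzero slope, equal to 1 or to some $\theta\in\Theta$.

These functions are pairwise different. This is clear for those of slope 1. Two functions with the same slope $\theta\in\Theta$ come from different clauses, whose other variables are distinct. Their difference satisfies

$$|\theta(p_1-p_2)+(1-\theta)(p_1'-p_2')|\ge|1-\theta|(D-\Delta)-|\theta|\Delta>0.$$

Each of the $O(N)$ forbidden equalities involving a new number therefore excludes at most one value of $A_v$. A suitable $A_v=O(N)$ is found by direct search. At the end, multiply all levels by $\psi_\beta-\psi_\alpha$ to make them integers, and add a common integer of size $O(N)$ to make them positive. Properties (a)–(c) hold.

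**Step 2: the graph.** List the distinct levels as $y_1>\dots>y_R$, and let $y=(y_1,\dots,y_R)$. Define $r(g,j)$ by $y_{r(g,j)}=y(g,j)$, and say that $g$ *uses* these rows. Each row is used by at most two gadgets, and each gadget shares at most four rows.

Since $r(g,1)>\dots>r(g,m)$, Proposition 2 provides a graph $G_g=F[r(g,\cdot)]$ and a vector $a^g$. Put

$$b=5y-\sum_g a^g.$$

The difference $a^g_t-a^g_{t+1}$ is 1 if $g$ uses row $t+1$, and 0 otherwise. Also $a^g_t=0$ for $t\ge R$. Hence $b_t-b_{t+1}\ge5-2$ for $t<R$, and $b_R=5y_R>0$. So $b$ is a partition. Define

$$G=C(b)\vee\bigvee_g G_g\ \in\ \mathcal G(\mathcal F).$$

By Property 1 and Proposition 2, a sufficient set for $G$ consists of the profiles

$$5y+w,\qquad w=\sum_g\sum_j z^{(g)}_j e_{r(g,j)},$$

where the vectors $z^{(g)}\in Z$ are chosen independently. In particular $G$ has $5\sum_t y_t+f(N+c)=O(N^2)$ vertices, and it is constructed in polynomial time.

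**Step 3: the optimum.** Each $w_t$ is 0, 1 or 2. Let $\kappa$ be the number of rows with $w_t=2$. Then $\|w\|^2=f(N+c)+2\kappa$, so

$$\sigma\|5y+w\|^2=\sigma\big(25\|y\|^2+f(N+c)\big)+10\sum_g\sigma\langle y(g,\cdot),z^{(g)}\rangle+2\sigma\kappa. \tag{4}$$

By (a), the integer $\sigma\langle y(g,\cdot),z\rangle$ equals $\sigma A_gf+B_g\sigma\langle\psi,z\rangle$. It is maximized exactly at $z^0$ and $z^1$. If $z^{(g)}$ is any other vector, replacing it by $z^0$ raises the middle term of (4) by at least 10 and lowers the last term by at most 8.

At an optimum, therefore, every $z^{(g)}$ is $z^0$ or $z^1$. For all such choices the first two terms of (4) have the same sum $K_0$, which is computable in polynomial time. It remains to maximize $\sigma\kappa$.

Fix the states of the variable gadgets, that is, a truth assignment. Every shared row belongs to exactly one clause, so the clauses can be optimized separately. A clause gadget contributes 1 to exactly one of its two shared rows, and it may choose either.

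*Case 1: $\sigma=1$.* The clause can contribute 1 to $\kappa$ exactly when one of its literals is true. Otherwise it contributes 0.

*Case 2: $\sigma=-1$.* The clause must contribute 1 to $\kappa$ exactly when both literals are false. Otherwise it can contribute 0.

In both cases,

$$\mathrm{opt}(G)=K_0+2\,\mathrm{sat}(\Phi)-(1-\sigma)c,$$

which completes the reduction. ∎

### 6.2. Proof of Theorem 2

Here $\sigma=1$.

**Step 1: choosing rows.** Each gadget will use six rows

$$r_5<r_4<r_3<r_3+1<r_2<r_1,$$

where the dependence on the gadget is suppressed. Begin with a list containing six consecutive rows for each variable. Assign the positive occurrences of the variable to distinct rows among its $r_4,r_5$, and the negative occurrences to distinct rows among its $r_1,r_2$.

For each clause, let $p$ and $p'$ be the rows assigned to its literals, with $p$ earlier in the list. Insert four new rows immediately after $p$. The clause uses $p$ as its $r_5$, then the four new rows, and $p'$ as its $r_1$. No insertion separates the two middle rows of a gadget.

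Number the final list $1,\dots,R$, where $R=6N+4c$, and put $y_t=R+1-t$ for $t\le R$. As before, each row is used by at most two gadgets, and each gadget shares at most four rows.

**Step 2: the graph.** For a gadget $g$, put

$$h=(r_1-2,\ r_2-2,\ r_3-1,\ r_4-1,\ r_5-1),\qquad H_g=C(h^*)\sqcup K_3\sqcup K_5.$$

Let $T_0$ be the displayed $K_3$, and let $T_1$ consist of three vertices of the displayed $K_5$. For $\varepsilon_0,\varepsilon_1\in\{0,1\}$, keep $T_i$ if $\varepsilon_i=1$ and delete it otherwise. What remains of $H_g$ is a disjoint union of cliques. The conjugate of its best profile is

$$(r_1-1+\varepsilon_0,\ \ r_2-1+\varepsilon_0,\ \ r_3-1+\varepsilon_0+\varepsilon_1,\ \ r_4-1+\varepsilon_1,\ \ r_5-1+\varepsilon_1).$$

The profile itself is thus $a^g+w^g$, where $a^g_t=|\{j\le5:r_j>t\}|$ and

$$w^g=\varepsilon_0(e_{r_1}+e_{r_2}+e_{r_3})+\varepsilon_1(e_{r_3}+e_{r_4}+e_{r_5})+\varepsilon_0\varepsilon_1(e_{r_3+1}-e_{r_3}). \tag{5}$$

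All entries of $w^g$ are 0 or 1.

Put $b=12y-\sum_g a^g$. Then $b_t-b_{t+1}\ge12-2$ for $t<R$ and $b_R=12$, so $b$ is a partition. Let

$$H=C(b)\vee\bigvee_gH_g.$$

For each gadget, put

$$S_0=y_{r_1}+y_{r_2}+y_{r_3},\qquad S_1=y_{r_3}+y_{r_4}+y_{r_5},\qquad q_i=4S_i-3.$$

Obtain $G$ from $H$ by adding, for each gadget and each $i\in\{0,1\}$, a new clique $Q_i$ of size $q_i$. It is joined completely to $T_i$ and has no other neighbors. The graph $G$ has $O(N^2)$ vertices.

Keeping only one vertex of each $T_i$ in $H$ leaves a connected cograph. Attach a pendant vertex to each of these kept vertices, and then restore the sets $T_i$ and $Q_i$ by adding true twins. This produces $G$. Hence $G$ has the form stated in the theorem and is distance-hereditary.

**Step 3: the optimum.** True twins lie in the same clique of every optimal partition, as observed in [3]. Indeed, if they were separated, moving one of them from a clique to another that is at least as large would increase the sum of squares.

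So no $T_i$ or $Q_i$ is split, and the clique containing $Q_i$ is either $Q_i$ or $Q_i\cup T_i$. Put $\varepsilon_i=1$ in the first case and $\varepsilon_i=0$ in the second. These choices can be made independently. By Property 1, the vertices remaining in $H$ have the best profile $12y+w$, where $w=\sum_gw^g$. Therefore $\mathrm{opt}(G)$ is the maximum, over all choices, of

$$\|12y+w\|^2+\sum_g\sum_{i=0}^1\Big((q_i+3)^2-\varepsilon_i(6q_i+9)\Big). \tag{6}$$

Again let $\kappa$ count the rows with $w_t=2$, so that $\|w\|^2=\sum_tw_t+2\kappa$. By (5),

$$\langle y,w^g\rangle=\varepsilon_0S_0+\varepsilon_1S_1-\varepsilon_0\varepsilon_1,\qquad\sum_tw^g_t=3(\varepsilon_0+\varepsilon_1).$$

Since $6q_i+9=24S_i-9$, expression (6) equals

$$K_1+12\sum_g(\varepsilon_0+\varepsilon_1-2\varepsilon_0\varepsilon_1)+2\kappa,\qquad K_1=144\|y\|^2+\sum_g\sum_i(q_i+3)^2.$$

If a gadget has $\varepsilon_0=\varepsilon_1$, changing one of the two values gains 12 in the middle term and loses at most 8 in the last. At an optimum, therefore, every gadget has $\varepsilon_0\ne\varepsilon_1$.

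Read $\varepsilon_1$ in each variable gadget as a truth value. By (5), the gadget contributes 1 to the row of an occurrence exactly when that literal is true. A clause gadget contributes 1 to exactly one of its two shared rows, and it may choose either. The largest possible value of $\kappa$ is thus $\mathrm{sat}(\Phi)$, and

$$\mathrm{opt}(G)=K_1+12(N+c)+2\,\mathrm{sat}(\Phi).$$

This completes the reduction. ∎
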